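# ABOUT THE NUMBER OF CONVEX PROJECTION REGIONS FOR SINGULAR SYSTEMS WITH EXTERNAL DELAY

Claude

*Autonomous unpublished manuscript*

**Abstract**: An indirect adaptive controller can keep its estimated model controllable by covering the admissible plants with convex sets of controllable models and running one projected estimator in each set. This paper determines how fast the number of sets must grow. The plants are single-input single-output linear singular systems with $n$ finite poles, index at most $\ell$, a known input delay, transfer-function coefficients in a fixed ball, and controllability margin at least $\delta$. If both the present and the delayed input act through unknown coefficients, the least number of sets has exact order $\delta^{-n/2}$ as $\delta\to0$. If only one of them acts, the exponent is $k/2$, where $k=\min(n,\lfloor(4n+2\ell)/5\rfloor)$. In this case the bounds agree up to constants, except when $0<k<n$ and $4n+2\ell\equiv4\pmod 5$, where a factor $\log(1/\delta)$ is left open. For classical strictly proper delay-free plants the exponent is $\frac12\lfloor4n/5\rfloor$. The lower bounds persist if the sets need only consist of stabilizable models.

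## I. INTRODUCTION

Adaptive pole placement for singular systems driven by a present and a delayed input was studied by De la Sen [1]. Assumptions 3 and 4 of [1] place the unknown parameters in a known union of $p$ regions of controllable models, and the $i$-th estimator is projected onto the $i$-th convex region. Parallel estimators on finitely many convex sets go back to Middleton, Goodwin, Hill and Mayne [2]; see also [3] and the survey in [4, Section 12.2.3]. The device is still used to dispense with convexity of the uncertainty set [5–7], and some results require that two sets suffice [6]. Finite coverings by controllers, a different problem, are treated in [8].

A finite convex cover of a compact set of controllable plants exists by compactness. For margin $\delta$, covering by small balls gives $O(\delta^{-q})$ sets, where $q$ is the number of parameters. In the other direction, coprime strictly proper plants of degree $n$ form $n+1$ connected components [9], which gives a lower bound independent of $\delta$. We know of no earlier determination of the growth rate, even without delay.

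We find its exponent in three steps. Firstly, we construct large families of plants such that the segment joining any two of them contains a non-stabilizable model. Such mutually invisible points are the standard obstruction to convex covering [10]. Secondly, we prove a covering theorem for analytic maps which charges a factor $\delta^{-1/2}$ for each possible common zero, even when zeros collide. The square-root scale is familiar from the approximation of convex bodies [11]. These two steps settle the problem for the plants of [1]. Thirdly, we combine the covering theorem with Hankel-norm approximation [12, 13] to treat plants with a single input term.

**I.1. Notation**: $\mathbf R_m[s]$ is the space of real polynomials of degree less than $m$, with the Euclidean norm $\|\cdot\|$ of the coefficients. For a vector, $|\cdot|$ is the largest modulus of a component. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on the fixed data $n,\ell,h,R$ or, in Theorem 3, on the sets $K$ and $Z$. Symbols introduced in an appendix are local to it.

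## II. THE PLANT CLASSES AND THE COVERING PROBLEM

Consider the nominal plant of [1],
$$E\dot x(t)=Ax(t)+bu(t)+du(t-h),\qquad y(t)=c^Tx(t). \tag{1}$$

**Assumption 1**. The delay $h>0$ is known, and $\det(sE-A)$ has known degree $n\ge1$. The nilpotent block of the Weierstrass form has index at most $\ell$, where $\ell=0$ means that $E$ is nonsingular. □

The Weierstrass form shows that the transfer function is
$$G=\Delta/M,\qquad \Delta(s)=\Delta_0(s)+\Delta_1(s)e^{-hs}, \tag{2}$$
where $M$ is real and monic of degree $n$, and $\Delta_0,\Delta_1\in\mathbf R_{n+\ell}[s]$. Every such triple has a realization (1). A *model* is the vector $\theta$ of the $3n+2\ell$ free coefficients of the triple. These are the coordinates in which the estimation error is affine. Let $\Theta_2$ be the space of all models, and let $\Theta_1$ be the subspace $\Delta_1=0$.

A model is *controllable* if $M$ and $\Delta$ have no common zero. It is *stabilizable* if they have none in $\operatorname{Re}s\ge0$. A common zero is a root of every closed-loop characteristic function $MS_1+\Delta S_2$. Thus stabilizability is necessary for any design that must stabilize the frozen estimated model.

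Let $T_\theta$ be multiplication by $\Delta$ modulo $M$ on $\mathbf R_n[s]$. Equivalently, $T_\theta=\Delta(A_M)$, where $A_M$ is multiplication by $s$ modulo $M$. The *controllability margin* is
$$\mu(\theta)=\sigma_n(T_\theta).$$
It is positive exactly for controllable models, since the eigenvalues of $T_\theta$ are the values of $\Delta$ at the zeros of $M$. If $b_M,d_M$ are the remainders of $\Delta_0,\Delta_1$ modulo $M$, then $T_\theta$ is the Kalman matrix of the reduced pair $(A_M,\,b_M+e^{-hA_M}d_M)$ of [14].

Fix $R>0$ and put
$$\mathcal P_i(\delta)=\{\theta\in\Theta_i:\ \|\theta\|\le R,\ \mu(\theta)\ge\delta\},\qquad i=1,2.$$
Let $N_i(\delta)$ be the least number of compact convex sets of controllable models whose union contains $\mathcal P_i(\delta)$. The sets may overlap and may contain models of margin less than $\delta$.

**Example 1**. The plants $\dot x=ax+bu$ with $|b|\ge\delta$ need only two convex sets, one for each sign of $b$. Now consider
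$$\dot x(t)=ax(t)+(\delta-e^{-ah})u(t)+u(t-h),\qquad 0\le a\le1.$$
Each of these plants has $T_\theta=\delta$. At the midpoint of the models with poles $a$ and $\tilde a$,
$$T_\theta=\delta-\tfrac12\big(e^{-ah/2}-e^{-\tilde ah/2}\big)^2.$$
If this is nonpositive, the segment contains a non-stabilizable model. Hence at least $1+\lfloor(1-e^{-h/2})/\sqrt{2\delta}\rfloor$ sets are needed. For $h=1$ and $\delta=10^{-4}$, this is 28 sets for a first-order plant. □

## III. MAIN RESULTS

The lower bounds below are proved in Appendix A and the upper bounds in Appendix C.

### A. Present and delayed inputs

**Theorem 1**. Fix $n\ge1$, $\ell\ge0$, $h>0$ and $R>0$. For all sufficiently small $\delta$, the following properties hold:

**(i)** $N_2(\delta)\asymp\delta^{-n/2}$.

**(ii)** $\mathcal P_2(\delta)$ contains $\gtrsim\delta^{-n/2}$ models such that the segment between any two of them contains a non-stabilizable model. □

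### B. A single input term

**Theorem 2**. Fix $n\ge1$, $\ell\ge0$ and $R>0$, and put
$$k=\min\left(n,\left\lfloor\frac{4n+2\ell}{5}\right\rfloor\right).$$
For all sufficiently small $\delta$, the following properties hold:

**(i)** If $0<k<n$ and $4n+2\ell\equiv4\pmod5$, then
$$\delta^{-k/2}\lesssim N_1(\delta)\lesssim\delta^{-k/2}\log(1/\delta).$$
In every other case, $N_1(\delta)\asymp\delta^{-k/2}$.

**(ii)** $\mathcal P_1(\delta)$ contains $\gtrsim\delta^{-k/2}$ models such that the segment between any two of them contains a non-stabilizable model. □

The first exponents are listed below. An asterisk marks the cases in which we do not decide whether the logarithm is needed.

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| One input term, $\ell=0$ | 0 | 1/2 | 1 | 3/2 | 2 | 2* | 5/2 |
| One input term, $\ell=1$ | 1/2 | 1 | 1* | 3/2 | 2 | 5/2 | 3 |
| Both input terms, any $\ell$ | 1/2 | 1 | 3/2 | 2 | 5/2 | 3 | 7/2 |

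**Remark 1**. Theorem 2 also holds for the class $\Delta_0=0$, since the factor $e^{-hs}$ has no zeros and changes $\mu$ by a bounded factor. Part (i) concerns only coprimeness of polynomials, so it applies to discrete-time plants as well. □

**Remark 2**. By parts (ii), the number of regions in [1] cannot be brought below the stated orders by relaxing controllability to stabilizability. An affine overparameterization does not help either, because affine images of convex sets are convex. The bounds do not apply to schemes that admit non-stabilizable estimates and modify them before use, such as [15]. The upper bounds supply the regions only; closed-loop stability of a particular adaptive law is a separate question. □

## IV. TWO GEOMETRIC TOOLS

### A. Segments through a non-stabilizable model

**Lemma 1**. Let $I\subset(0,\infty)$ be an interval and let $\varepsilon>0$. Suppose that the denominators $M,\tilde M$ of two models have exactly one zero each in $I$, namely the simple zeros $x,\tilde x$, and that $M/(s-x)$ and $\tilde M/(s-\tilde x)$ have the same sign on $I$. Suppose also that
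$$G=\frac{\varepsilon}{s-x}+g,\qquad \tilde G=\frac{\varepsilon}{s-\tilde x}+\tilde g,$$
with $g,\tilde g$ continuous on $I$. If
$$(\tilde x-x)\,(\tilde g-g)\!\left(\frac{x+\tilde x}{2}\right)>4\varepsilon, \tag{3}$$
then the segment between the models contains a non-stabilizable model.

**Proof**. By symmetry assume $x<\tilde x$. The function $G-\tilde G$ tends to $+\infty$ at both ends of $(x,\tilde x)$, and (3) makes it negative at the midpoint. So $G(\lambda)=\tilde G(\lambda)$ for some $\lambda\in(x,\tilde x)$. Since $M(\lambda)\tilde M(\lambda)<0$, there is $t\in(0,1)$ with $(1-t)M(\lambda)+t\tilde M(\lambda)=0$. Multiplication by $G(\lambda)$ gives $(1-t)\Delta(\lambda)+t\tilde\Delta(\lambda)=0$. □

### B. Convex covers of zero-free maps

The multiplicity of a zero of a vector function is the least order of vanishing of its components. The next result is proved in Appendix B.

**Theorem 3**. Let $K$ be a compact subset of a finite-dimensional real vector space of entire maps $F:\mathbf C\to\mathbf C^{q}$ that are real on $\mathbf R$. Let $Z$ be a closed disc centered at $0$. Suppose that each $F\in K$ has no zero on $\partial Z$ and at most $k$ zeros in $Z$, counted with multiplicity. Then, for $0<\delta\le1$, the set
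$$\{F\in K:\ |F|\ge\delta\text{ on }Z\}$$
can be partitioned into $O(\delta^{-k/2})$ classes such that no map in the closed convex hull of a class has a zero in $Z$. □

## Appendix A. Proofs of the Lower Bounds

A convex set of stabilizable models contains at most one member of a family as in Theorem 1(ii) or 2(ii). It therefore suffices to construct these families. For Theorem 1 put $k=m=n$. For Theorem 2 put $m=\lceil k/2\rceil$; the case $k=0$ is trivial, so assume $k\ge1$. In both cases let $\nu=n-k$.

**Step 1: The form of the models.** Fix small numbers $0<\xi_1<\dots<\xi_m$, called *sites*. The models will be
$$M=Q_xM_a,\qquad G=H_a+\sum_{j=1}^k\frac{\varepsilon}{s-x_j},\qquad \Delta=MG, \tag{A.1}$$
where $Q_x=\prod_{j=1}^k(s-x_j)$, $a\in\mathbf R^m$ is small, and $M_a$ is monic of degree $\nu$. We choose $H_a(s)$ to be smooth near each point $(a,s)=(0,\xi_i)$ and to satisfy
$$\frac{\partial\,(H_a(\xi_1),\dots,H_a(\xi_m))}{\partial a}\Big|_{a=0}=I. \tag{A.2}$$

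*For Theorem 1*, take $M_a=1$ and $x=\xi+a$. The space $V=\mathbf R_n[s]+e^{-hs}\mathbf R_n[s]$ has dimension $2n$. Its nonzero elements have at most $2n-1$ real zeros with multiplicity, as follows by differentiating $n$ times and using Rolle's theorem. Hence there are unique $\phi_i\in V$, depending smoothly on $x$, with
$$\phi_i(x_j)=0\ \text{ for all }j,\qquad \phi_i'(x_j)=0\ \text{ for }j\ne i,\qquad \phi_i'(x_i)=Q_x'(x_i).$$
Put $H_a=\sum_i a_i\phi_i/Q_x$. This function is entire in $s$, and Cauchy's formula shows that it is smooth in $(a,s)$. It satisfies (A.2), and $\Delta=\sum_i a_i\phi_i+\varepsilon Q_x'$ belongs to $V$.

*For Theorem 2*, take $H_a=B_a/M_a$, with $B_a\in\mathbf R_{\nu+\ell}[s]$ and $M_a$ affine in $a$. At $a=0$ let $M_a=s^\nu$ and $B_a=c_0$, a small positive constant. The first variation of the quotient there is
$$(s^\nu\dot B-c_0\dot M)/s^{2\nu},$$
and its numerator is an arbitrary element of $\mathbf R_{2\nu+\ell}[s]$. The inequality $5k\le4n+2\ell$ gives $m\le2\nu+\ell$, so (A.2) can be met by interpolation. Here $\Delta=Q_xB_a+\varepsilon M_aQ_x'$ belongs to $\mathbf R_{n+\ell}[s]$.

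By (A.2) and the mean value theorem, for small fixed $\rho>0$,
$$|H_{\tilde a}(s)-H_a(s)-(\tilde a_i-a_i)|\le\tfrac12|\tilde a-a| \tag{A.3}$$
whenever $|a|,|\tilde a|\le\rho$ and $|s-\xi_i|\le2\rho$. Decrease $\rho$ so that the intervals $[\xi_i-2\rho,\xi_i+2\rho]$ are disjoint and lie to the right of $\xi_1/2$. For Theorem 2, also require that the disc $|s|\le\xi_1/4$ contain all zeros of $M_a$ and no zero of $B_a$.

**Step 2: The choice of the poles.** Let $\Lambda$ be a large constant, to be fixed independently of $\varepsilon$. There are two kinds of sites.

- At a *single* site, $a_i$ ranges over the multiples of $\Lambda\sqrt\varepsilon$ in $[0,\rho]$. One pole is placed at $\xi_i+a_i$.
- At a *double* site, $a_i=\Lambda\varepsilon j_i\in[0,\rho]$ with $j_i$ an integer. Two poles are placed at $\xi_i\pm\rho(1+\{j_i\sqrt2\})$, where braces denote the fractional part.

For Theorem 1 all sites are single. For Theorem 2, $\lfloor k/2\rfloor$ sites are double and the remaining site, if any, is single. In both cases this places $k$ poles and produces $\gtrsim\varepsilon^{-k/2}$ models. They satisfy $\|\theta\|\le R$ if first the sites and $c_0$, then $\rho$, and then $\varepsilon$ are small enough.

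The poles $x_j$ stay in fixed disjoint compact intervals $I_j$. By compactness, the isomorphism
$$p\mapsto(p\bmod M_a,\ p(x_1),\dots,p(x_k))$$
of $\mathbf R_n[s]$ and its inverse are uniformly bounded. On the first component, if present, $T_\theta$ acts as multiplication by $Q_xB_a$, which is uniformly invertible. On the others it multiplies by $\varepsilon M'(x_j)$. Thus $\mu(\theta)\gtrsim\varepsilon$.

**Step 3: Any two models satisfy Lemma 1.** Let $a\ne\tilde a$. After exchanging them if necessary, choose $i$ with
$$\alpha:=\tilde a_i-a_i=|\tilde a-a|\ge\Lambda\varepsilon.$$
On an interval $I_j$ belonging to site $i$, the other fractions in (A.1) are $O(\varepsilon)$, uniformly in $\Lambda$. For large $\Lambda$, (A.3) therefore gives, in the notation of Lemma 1,
$$\tilde g-g\ge\alpha/2-O(\varepsilon)\ge\alpha/4\quad\text{on }I_j.$$

At a single site the pole moves right by $\alpha\ge\Lambda\sqrt\varepsilon$. The left side of (3) is then at least $\Lambda^2\varepsilon/4$.

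At a double site, $\alpha=\Lambda\varepsilon q$ for an integer $q\ge1$. Every integer $p$ satisfies $|q\sqrt2-p|\ge1/(4q)$, because $|2q^2-p^2|\ge1$. The two poles move in opposite directions, so one of them moves right by at least $\rho/(4q)$. For this pole the left side of (3) is at least $\rho\Lambda\varepsilon/16$.

Both quantities exceed $4\varepsilon$ for large $\Lambda$. The sign hypothesis of Lemma 1 holds because $M_a>0$ on $I_j$ and the intervals have a fixed order. Taking $\varepsilon$ to be a suitable constant multiple of $\delta$ finishes the proof. □

## Appendix B. Proof of Theorem 3

Call a class *separated at* $\lambda$ if some real-linear functional of $F(\lambda)$ has a positive infimum over the class. Its closed convex hull then contains no map vanishing at $\lambda$. By conjugation, it suffices to achieve separation at every $\lambda\in Z$ with $\operatorname{Im}\lambda\ge0$.

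**Step 1: Localization.** By compactness, it suffices to treat the maps in a small neighborhood of a given $F_*\in K$. We may replace $k$ by the number of zeros of $F_*$ in $Z$. If it is zero, one class suffices, so let $k\ge1$.

Fix a generic real linear combination $f$ of the components of $F$. Then $f_*$ has the same multiplicity as $F_*$ at each zero of $F_*$ in $Z$. Let $U_t$ be the union of the closed discs of radius $t\rho$ about these zeros. Choose $\rho$ so that the discs of $U_4$ are disjoint, lie in $Z$, and contain no other zero of $f_*$.

By Rouché's theorem and the maximum principle, the neighborhood can be chosen with the following properties:

- It is separated at each point of $Z\setminus U_1$.
- Each $f$ has exactly $k$ zeros in $U_4$, all in $U_1$. They are symmetric under conjugation.
- Writing $f=u\prod_y(s-y)$, with the product over these zeros, we have $|u'/u|\lesssim1$ on $U_3$. Moreover, $|u/\tilde u-1|\le1/100$ on $U_3$ for any two members.

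Let $C_0\ge1$ bound $|F'|$ and $|F''|$ on $Z$ for $F\in K$, and put $C_1=C_0+3$. From now on, $|F|\ge\delta$ on $Z$.

**Step 2: Data attached to the zeros.** List the above zeros of $f$ in the closed upper half-plane, with multiplicity, as $x_1,\dots,x_m$. Give $x_j$ weight $d_j=1$ if it is real and $d_j=2$ otherwise, so that $\sum_j d_j=k$.

Let $e_j$ be the distance from $x_j$ to the nearest of the other $k-1$ zeros, with $e_1=1$ if $k=1$. Order the list by increasing $e_j$, breaking ties by decreasing $|F(x_j)|$. The *scale* $r_j$ is the largest of the numbers $\delta,2\delta,4\delta,\dots$ not exceeding $\max(\delta,e_j)$. Thus
$$\delta\le r_j\lesssim1,\qquad e_j<2r_j,\qquad r_j\le e_j\ \text{ if }r_j>\delta.$$
A conjugate zero is given the same scale.

Choose $g_j$, a component of $F$ times a fourth root of unity, such that $t_j=g_j(x_j)$ satisfies
$$|t_j|=|F(x_j)|\ge\delta,\qquad \operatorname{Re}t_j\ge|t_j|/2.$$
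If $x_j$ is real, then $g_j$ is real on $\mathbf R$. Call $j$ *flat* if
$$r_j|g_j'(x_j)|+r_j^2\le C_1|t_j|. \tag{B.1}$$
Every index with $r_j=\delta$ is flat. For a non-flat index put $\beta_j=r_j$ if $|g_j'(x_j)|\le C_1r_j$, and $\beta_j=1$ otherwise. In both cases $|g_j'(x_j)|+r_j\lesssim\beta_j$.

For $k\ge2$, call $j$ a *follower* if $|x_i-x_j|\le2e_j$ for some $i<j$, and a *leader* otherwise. A zero nearest to a leader $x_j$ can be chosen to be either its own conjugate or another listed zero $x_i$. In the second case call $i$ the *partner* of $j$. Then $i>j$, so $e_j\le e_i\le|x_i-x_j|=e_j$. Consequently $r_i=r_j$, $|F(x_i)|\le|F(x_j)|$, and $i$ is a follower. Two leaders cannot share a partner, since the triangle inequality would make the later one a follower.

We claim that
$$\text{every leader is flat or has }\beta_j=r_j. \tag{B.2}$$
Indeed, in both cases the chosen nearest zero $y$ satisfies $|g_j(y)|\le|t_j|$. If $r_j>\delta$, Taylor's formula gives
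$$|g_j'(x_j)|\le2|t_j|/r_j+C_0r_j.$$
When $|t_j|\ge r_j^2$ this implies (B.1). Otherwise it implies $|g_j'(x_j)|\le C_1r_j$.

**Step 3: The classes.** Let $\kappa>0$ be a small constant. The *coarse label* of $F$ records:

- the number $m$, the weights and scales, and the component and root of unity defining each $g_j$;
- which indices are flat, and the choices of $\beta_j$;
- the leaders, their partners, and one admissible earlier index for each follower;
- for each $j$, the square containing $x_j$ in a grid of mesh $\kappa^2r_j/2$.

In each coarse class fix a reference member, denoted by a superscript $0$. Then $|x_j-x_j^0|\le\kappa^2r_j$.

Let $j$ be non-flat. Then $r_j>\delta$, so $x_j$ is simple. For any other zero $y$, the scales of both $x_j$ and $y$ are at most $|x_j-y|$. Hence $x_j-y$ varies over the coarse class by a relative amount at most $2\kappa^2$.

Put $\varphi=f/(f^0)'(x_j^0)$ and $w=\lambda-x_j$. For $|w|\le2\kappa r_j$, the product formula for $f$ gives
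$$\varphi(\lambda)=\varphi'(x_j)\,w\,\big(1+O(|w|/r_j)\big),\qquad |\varphi'(x_j)-1|\le\tfrac1{100}+O(\kappa^2),$$
with constants independent of small $\kappa$. Put $a_j=g_j'(x_j)/\varphi'(x_j)$, so that $|a_j|\lesssim\beta_j$. For small $\kappa$ and a large constant $C_2$, Taylor's formula now yields
$$|\varphi(\lambda)-w|\le\frac{|w|}2,\qquad |g_j(\lambda)-t_j-a_j\varphi(\lambda)|\le\frac{\gamma_j|w|^2}4,\qquad \gamma_j:=\frac{C_2\beta_j}{r_j}. \tag{B.3}$$

Subdivide the coarse class by recording, for each non-flat $j$, the square of mesh $\sqrt{\gamma_j\delta}/5$ that contains
$$\zeta_j=a_j+\gamma_j\overline{x_j}.$$
These are the final classes. Within a coarse class, $\zeta_j$ ranges over a set of diameter $O(\beta_j)$, and it is real if $d_j=1$. The number of choices for its square is therefore
$$O\Big(\big(1+\sqrt{\beta_jr_j/\delta}\big)^{d_j}\Big). \tag{B.4}$$

**Step 4: Separation.** Fix a final class and $\lambda\in U_1$ with $\operatorname{Im}\lambda\ge0$.

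Suppose that $|\lambda-x_j^0|\ge\kappa r_j$ for all $j$. The same then holds for the conjugate zeros, so every ratio $(\lambda-y)/(\lambda-y^0)$ is within $\kappa$ of $1$. For small $\kappa$ this gives $\operatorname{Re}(f(\lambda)/f^0(\lambda))\ge1/2$ throughout the class.

Otherwise there is an index $j$ such that $w=\lambda-x_j$ satisfies $|w|\le2\kappa r_j$ for every member. If $j$ is flat, then for small $\kappa$,
$$|g_j(\lambda)-t_j|\le2\kappa C_0C_1|t_j|\le|t_j|/4,$$
and so $\operatorname{Re}g_j(\lambda)\ge\delta/4$.

If $j$ is not flat, fix a point $\zeta$ of the recorded square, so that $|\zeta_j-\zeta|\le\sqrt{\gamma_j\delta}/3$. Since
$$a_j+\gamma_j\bar\lambda-\zeta=\gamma_j\bar w+(\zeta_j-\zeta),$$
the estimates (B.3) give
$$\operatorname{Re}\big[g_j(\lambda)+(\gamma_j\bar\lambda-\zeta)\varphi(\lambda)\big]\ \ge\ \frac\delta2+\frac{\gamma_j|w|^2}4-\frac{\sqrt{\gamma_j\delta}\,|w|}2\ \ge\ \frac\delta4.$$
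The left side is the same real-linear functional of $F(\lambda)$ for all members. Thus the class is separated in every case.

**Step 5: Counting.** By (B.4), the subdivision costs a factor $O((r_j/\delta)^{d_j/2})$ for each index. If $k=1$, then $r_1\asymp1$ and there are $O(1)$ coarse labels, which proves the theorem. Let $k\ge2$. By (B.2), the factor for a leader improves to
$$O\big((r_j/\delta)^{d_j/2}\,\omega(r_j)\big),\qquad \omega(r)=\sqrt{\delta/r}+\sqrt r\lesssim1.$$

Apart from the scales and the squares of the zeros, a coarse label has $O(1)$ possibilities. Fix these data and the scales, and choose the squares in the order of the list. A follower has $O(1)$ possible squares, because it lies within $4r_j$ of a specified earlier zero whose square is no larger.

Consider a leader of scale $r$ together with its partner, if any, and let $d\ge2$ be their total weight. If $d=4$, the leader has $O(r^{-2})$ possible squares. Otherwise it lies within $2r$ of the real axis and has $O(r^{-1})$ possible squares. Both bounds are $O(r^{-d/2})$. Summing over the dyadic scales $\delta\le r\lesssim1$, the leader and its partner contribute at most a constant times
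$$\sum_r r^{-d/2}(r/\delta)^{d/2}\omega(r)=\delta^{-d/2}\sum_r\omega(r)\lesssim\delta^{-d/2}.$$
Each remaining follower contributes at most a constant times $\sum_r(r/\delta)^{d_j/2}\lesssim\delta^{-d_j/2}$. The product of all contributions is $O(\delta^{-k/2})$. □

## Appendix C. Proofs of the Upper Bounds

Put $L=R+2$ and $Z=\{|s|\le L\}$. For $\|\theta\|\le R$, all zeros of $M$ lie in $|s|<R+1$, so $|M|\ge1$ on $\partial Z$.

**Lemma C.1**. Let $f_1,\dots,f_q$, with $q\le n$, be entire and $O(1)$ on $Z$. Suppose that $\sum_i p_if_i\equiv1\pmod M$, where $p_i\in\mathbf R_n[s]$, $\|p_i\|\lesssim1/\tau$ and $0<\tau\le1$. Then $|(M,f_1,\dots,f_q)|\gtrsim\tau$ on $Z$.

**Proof**. The entire function $v=(1-\sum_i p_if_i)/M$ is $O(1/\tau)$ on $\partial Z$, hence on $Z$. Now use $vM+\sum_i p_if_i=1$. □

**Proof of the upper bound in Theorem 1**. The map $\theta\mapsto F_\theta=(M,\Delta)$ is affine. The image $K$ of the ball $\|\theta\|\le R$ satisfies Theorem 3 with $k=n$. If $\mu(\theta)\ge\delta$, then Lemma C.1 with $p_1=T_\theta^{-1}1$ gives $|F_\theta|\gtrsim\delta$ on $Z$.

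Theorem 3 yields $O(\delta^{-n/2})$ classes. Take the preimages of their closed convex hulls in the ball. These sets are compact and convex, consist of controllable models, and cover $\mathcal P_2(\delta)$. □

**Proof of the upper bound in Theorem 2**. If $k=n$, the preceding proof applies. If $k=0$, then $n=1$ and $\ell=0$, and the two signs of $\Delta_0$ give two sets. Assume $0<k<n$ and put $\nu=n-k$.

Split $\mathcal P_1(\delta)$ into the layers
$$\eta\le\sigma_\nu(T_\theta)<2\eta,\qquad \eta=\delta,2\delta,4\delta,\dots \tag{C.1}$$
Only values $\eta\lesssim1$ occur. Fix one layer, and let $\Gamma$ be the circle $|s|=2L$.

**Step 1: Grouping by the transfer function.** We use the theorems of Adamjan–Arov–Krein and Kronecker in the following form [12, 13]. Let $\mathcal H$ be a real bounded Hankel matrix of finite rank on the square-summable sequences. Then there is a real bounded Hankel matrix $\tilde{\mathcal H}=(\tilde g_{i+j})_{i,j\ge0}$ of rank less than $\nu$ with $\|\mathcal H-\tilde{\mathcal H}\|=\sigma_\nu(\mathcal H)$. Moreover, $\sum_j\tilde g_jz^{-j-1}$ is rational of degree less than $\nu$, with all poles in $|z|<1$.

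Let $\psi(p)$ be the coefficient of $s^{n-1}$ in $p\in\mathbf R_n[s]$. The strictly proper part of $G$ is
$$\frac1L\sum_{j\ge0}g_j\,(s/L)^{-j-1},\qquad g_j=\psi\big((A_M/L)^jT_\theta1\big).$$
Since $T_\theta$ commutes with $A_M$,
$$g_{i+j}=\psi\big((A_M/L)^i\,T_\theta\,(A_M/L)^j1\big).$$
The powers of $A_M/L$ decay geometrically, uniformly for $\|\theta\|\le R$. Thus $\mathcal H=(g_{i+j})$ is a product of $T_\theta$ and two uniformly bounded operators, and $\sigma_\nu(\mathcal H)\lesssim\eta$.

The quoted theorem gives $|g_j-\tilde g_j|\lesssim\eta$ for all $j$. Restoring the polynomial part of $G$, we obtain
$$|G-\tilde B/\tilde M|\lesssim\eta\quad\text{on }\Gamma.$$
Here $\tilde B\in\mathbf R_{\nu-1+\ell}[s]$, and $\tilde M$ is real and monic of degree $\nu-1$ with zeros in $|s|<L$. A common power of $s$ is inserted if necessary to reach this degree.

The $2\nu-2+\ell$ free coefficients of this pair are bounded. Since $|\tilde M|\ge1$ on $\Gamma$, the quotient on $\Gamma$ is a Lipschitz function of them. A grid of mesh $\eta$ therefore splits the layer into $O(\eta^{-(2\nu-2+\ell)})$ groups, in each of which any two transfer functions differ by $O(\eta)$ on $\Gamma$.

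**Step 2: An affine rescaling of each group.** Fix a member $\theta_*$ of a group. For $p\in\mathbf R_n[s]$, the function $(T_\theta p)/M$ is the orthogonal projection of $Gp$ onto the negative powers of $s$ in $L^2(\Gamma)$. Its norm is comparable to $\|T_\theta p\|$. Hence every member $\theta$ satisfies
$$\|T_{\theta_*}p\|\lesssim\|T_\theta p\|+\eta\|p\|. \tag{C.2}$$

Let $p_1,\dots,p_n$ be orthonormal right singular vectors of $T_{\theta_*}$. Put $\tau_i=\max(\|T_{\theta_*}p_i\|,\eta)$, and let $v_i$ be the polynomial part of $G_*p_i$. For all $\theta\in\Theta_1$ define
$$F_\theta=(M,f_1,\dots,f_n),\qquad f_i=\frac{\Delta p_i-Mv_i}{\tau_i}.$$
This map is affine in $\theta$, and every common zero of $M$ and $\Delta$ is a zero of $F_\theta$.

Let $\theta$ belong to the group. On $\Gamma$,
$$\tau_if_i/M=(G-G_*)p_i+(T_{\theta_*}p_i)/M_*=O(\tau_i).$$
So the polynomials $f_i\in\mathbf R_{2n+\ell}[s]$ have uniformly bounded coefficients.

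Let $X$ be the matrix whose columns are the remainders of the $f_i$ modulo $M$. For $z\in\mathbf R^n$ put $p=\sum_i z_ip_i/\tau_i$, so that $Xz=T_\theta p$. The definition of $\tau_i$ gives $\|z\|^2\le\|T_{\theta_*}p\|^2+\eta^2\|p\|^2$. By (C.2),
$$\|z\|\lesssim\|Xz\|+\eta\|p\|.$$
By (C.1), $\eta\|p\|\le\|Xz\|$ on a subspace of dimension $\nu$. Also $\delta\|p\|\le\|Xz\|$ for all $z$. Therefore, for a constant $c>0$,
$$\sigma_\nu(X)\ge c,\qquad \sigma_n(X)\ge c\,\delta/\eta. \tag{C.3}$$

**Step 3: Covering and summation.** Let $K$ consist of all tuples $(M,f_1,\dots,f_n)$, with $M$ monic of degree $n$, that obey the above degree and coefficient bounds and satisfy $\sigma_\nu(X)\ge c$. This set is compact and does not depend on $\delta$, $\eta$ or the group.

If the components of such a tuple have a common divisor of degree $j$, it divides all the remainders, so $\operatorname{rank}X\le n-j$. Thus each tuple in $K$ has at most $n-\nu=k$ zeros, none of them on $\partial Z$.

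For members of the group, the second bound in (C.3) expresses $1$ modulo $M$ as a combination of the $f_i$ with constant coefficients of size $O(\eta/\delta)$. Lemma C.1 gives $|F_\theta|\gtrsim\delta/\eta$ on $Z$. Apply Theorem 3 and take preimages in the ball, as before. This covers the group by $O((\eta/\delta)^{k/2})$ compact convex sets of controllable models.

Summing over groups and layers,
$$N_1(\delta)\lesssim\sum_\eta\eta^{-(2\nu-2+\ell)}(\eta/\delta)^{k/2}=\delta^{-k/2}\sum_\eta\eta^{(5k+4-4n-2\ell)/2}.$$
Since $k=\lfloor(4n+2\ell)/5\rfloor$, the last exponent is nonnegative, and it vanishes exactly when $4n+2\ell\equiv4\pmod5$. The dyadic sum over $\delta\le\eta\lesssim1$ is $O(\log(1/\delta))$ in that case and $O(1)$ otherwise. □
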